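# Variance and asymptotic normality of relative entropy in mixture density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of $m$ known densities is fitted to $n$ observations by maximum likelihood, with one fictitious observation added per component. For arbitrary components, and for every density $f$ at finite relative entropy from some mixture, we show that the relative entropy error has variance at most $Cm/n^2$, with $C$ an absolute constant. The error is asymptotically normal with variance $m/(2n^2)$ if $m\to\infty$ and a statistic measuring how poorly the weights are determined has mean $o(m)$. This condition cannot be omitted. For uniform B-splines of any fixed order, built on a positive product reference density, we obtain asymptotic normality whenever $m\to\infty$ and $m/n\to0$. Here $f$ need only have finite relative entropy with respect to the reference density and satisfy a null-set condition on the boundary of its support.

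## I Introduction

Berlinet, Györfi and van der Meulen (1997) discovered that the relative entropy error of Barron's modified histogram fluctuates in a way that hardly depends on the unknown density. With $m$ cells, $m\to\infty$ and $m=o(n)$, the fluctuations are normal and of order $\sqrt m/n$. No smoothness is needed, although the expected error can tend to zero arbitrarily slowly.

Their proof uses the fact that the error is a sum over cells, whose terms become independent after Poissonization. It therefore does not tell whether the phenomenon is special to histograms. The question matters because histograms cannot take advantage of more than one derivative.

We show that the phenomenon belongs to likelihood estimation of mixtures. Barron's estimate is a penalized maximum likelihood mixture of densities with disjoint supports. We apply the same rule to arbitrary densities $p_1,\dots,p_m$. They may overlap, have unbounded ratios, or be linearly dependent. The true density $f$ need not be a mixture, but must be at finite relative entropy from one. There are three results.

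1. The variance of the error is always at most $Cm/n^2$. More precisely, the mean and variance of the excess error are $m/(2n)$ and $m/(2n^2)$, up to remainders controlled by the expectation of one explicit statistic.
2. If $m\to\infty$ and this expectation is $o(m)$, the error is asymptotically normal. An example shows that normality can otherwise fail.
3. The theorem of Berlinet, Györfi and van der Meulen extends to locally stable partitions of unity with shrinking supports, including B-splines of every fixed order. The conditions on $f$, the range of $m$ and the limit law are the same as for the histogram.

The estimate has no closed form and its error has no decomposition into independent terms. The main tool is a deterministic inequality, Lemma 2. It bounds the squared influence of each observation on each other one by a single matrix with bounded row sums, simultaneously for all samples obtained by deleting up to three points. This allows a leave-one-out analysis with no moment assumptions.

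## II Relative entropy and mixture estimates

Let $X_1,X_2,\dots$ be i.i.d. with distribution $\mu$ and density $f$ on $\mathbb R^d$, and write $D(f,p)=\int f\ln(f/p)$. Given densities $p_1,\dots,p_m$ and a probability vector $w$, put
$$p_w=\sum_j w_jp_j,\qquad \bar p=\frac1m\sum_jp_j,\qquad D^*=\inf_wD(f,p_w).$$
We assume throughout that $D^*<\infty$. Since $p_w\le m\bar p$, this is equivalent to $D(f,\bar p)<\infty$. The estimate is
$$f_n=p_{\hat w},\qquad \hat w=\arg\max_w\Big\{\sum_{i=1}^n\ln p_w(X_i)+\sum_{j=1}^m\ln w_j\Big\}.\tag{1}$$
Logarithmic penalties on mixing weights are classical; see Chen and Kalbfleisch (1996). The criterion is strictly concave, and its maximizer satisfies
$$(n+m)\hat w_j=1+\sum_{i=1}^n\pi_j(X_i),\qquad \pi_j(x)=\frac{\hat w_jp_j(x)}{f_n(x)}.\tag{2}$$
Thus $m\bar p/(n+m)\le f_n\le m\bar p$, and $D(f,f_n)$ is a bounded random variable. If the $p_j$ are the normalized restrictions of a reference density to the cells of a partition, then $\hat w_j=(N_j+1)/(n+m)$, where $N_j$ is the cell count. This is the estimate of Barron (1988).

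Let $\pi=(\pi_1,\dots,\pi_m)^T$ and $\mathbf 1=(1,\dots,1)^T$, and define
$$H_n=I+\sum_{i=1}^n\pi(X_i)\pi(X_i)^T,\qquad \gamma_n=\operatorname{tr}H_n^{-1}+\mathbf 1^TH_n^{-1}\mathbf 1,\qquad \Gamma_n=E\gamma_n.$$
The matrix $H_n$ is the observed information for relative changes of the weights. The statistic $\gamma_n$ never exceeds $2m$, and for the histogram it equals $2\sum_j(N_j+1)^{-1}$. It is small compared with $m$ when most weights are well determined. Indeed, inversion reverses the order of positive definite matrices, so for any index set $J$ and $L>0$,
$$v^TH_nv\ge|v|^2+L\sum_{j\in J}v_j^2\ \text{ for all }v\quad\Longrightarrow\quad\gamma_n\le2(m-|J|)+\frac{2m}L.\tag{3}$$

We now recall the closest earlier results. For the histogram, Barron, Györfi and van der Meulen (1992) proved consistency and bounded the expected estimation error by $m/n$. For its discrete counterpart with $n\ge m$, Canonne, Sun and Suresh (2023) bounded deviations above the mean by $\sqrt m/n$ times logarithmic factors. They also showed that the variance can be of order $m/n^2$. Mourtada (2025) obtained optimal high-probability bounds on the size of the error in the discrete setting.

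For overlapping components, the risk bounds of Li and Barron (1999) and Dalalyan and Sebbar (2017) involve boundedness assumptions on the components. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) removed these assumptions. When $f$ is a mixture, their estimates attain the optimal rates $m/n$ in expectation and $(m+\ln m\ln(1/\delta))/n$ with probability $1-\delta$. When it is not, their bounds have additional logarithmic factors. Barron and Sheu (1991) gave rates for spline exponential families under smoothness conditions.

These results for overlapping components concern the size of the error. We know of no earlier bound at the smaller scale $\sqrt m/n$, and no limit law, for general mixtures with a growing number of components.

**Remark 1.** Classical likelihood expansions in growing dimension require regularity of the model and slow growth of the dimension. For example, Portnoy (1988) treats the likelihood ratio in exponential families when $m^{3/2}/n\to0$. Leave-one-out analyses of regularized M-estimators, such as El Karoui (2018) and Louart (2026), allow faster growth under assumptions on the law of the design. Here the design vectors are $(p_j(X_i))_{j\le m}$, and Theorem 1 leaves their law unrestricted.

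## III Asymptotic normality of the relative entropy

The letter $C$ and the constants implied by $O(\cdot)$ in the proof of Theorems 1 and 2 are absolute. Their values may change from line to line.

**Theorem 1** *Let $p_1,\dots,p_m$ and $f$ be any densities with $D^*<\infty$, and let $n\ge2$. Then*
$$\Big|n^2\operatorname{Var}D(f,f_n)-\frac m2\Big|\le C\big(1+\sqrt{m\Gamma_n}\big).\tag{4}$$
*Moreover, with $\Gamma_n^*=\sup_{k\ge n}\Gamma_k$, computed for the same components,*
$$\Big|n\big(ED(f,f_n)-D^*\big)-\frac m2\Big|\le C\big(1+\sqrt{m\Gamma_n^*}\big).\tag{5}$$
*In particular, $\operatorname{Var}D(f,f_n)\le Cm/n^2$ and $ED(f,f_n)\le D^*+Cm/n$.*

**Theorem 2** *Let $f$ and $p_1,\dots,p_{m_n}$ be allowed to depend on $n$, with $D^*<\infty$ for each $n$. If $m_n\to\infty$ and $\Gamma_n/m_n\to0$, then*
$$n\sqrt{2/m_n}\,\big[D(f,f_n)-ED(f,f_n)\big]\xrightarrow{\mathcal D}\mathcal N(0,1).$$

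For local bases the condition on $\Gamma_n$ can be replaced by conditions on the basis alone. Let $\nu$ be a probability measure with density $g$. For each $n$, take a partition $\{A_l\}$ of $\mathbb R^d$ with $\nu(A_l)=h_n$, and functions $b_1,\dots,b_m\ge0$ with sum one. Put
$$J_l=\{j:b_j\not\equiv0\text{ on }A_l\},\qquad B_j=\bigcup_{l:\,j\in J_l}A_l,\qquad \nu_j=\int b_j\,d\nu,\qquad p_j=\frac{b_jg}{\nu_j}.$$
We assume the following, with $R$ independent of $n$.

* (S1) Each $J_l$ has at most $R$ elements, and each $j$ lies in at least one and at most $R$ of the $J_l$.
* (S2) $\int_{A_l}(\sum_jv_jb_j)^2d\nu\ge(h_n/R)\sum_{j\in J_l}v_j^2$ for all $l$ and $v$.
* (S3) $\sum_j|\nu_j-h_n|\to0$.
* (S4) For every ball, the largest diameter of a set $B_j$ meeting it tends to zero.

**Theorem 3** *Assume (S1)–(S4), $h_n\to0$ and $nh_n\to\infty$. Let $f$ satisfy $D(f,g)<\infty$ and $\nu(\bar S\setminus S)=0$, where $S=\{f>0\}$. Put $\sigma^2=\nu(S)$. Then*
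$$n\sqrt{2h_n}\,\big[D(f,f_n)-ED(f,f_n)\big]\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),$$
*and the variance of the left side tends to $\sigma^2$. Moreover $D^*\to0$ and*
$$nh_n\big(ED(f,f_n)-D^*\big)\to1-\sigma^2/2.$$
*Consequently $D(f,f_n)/ED(f,f_n)\to1$ in $L_2$.*

**Remark 2: Splines.** Taking $b_j=1_{A_j}$, for cells that shrink as in (S4), gives the theorem of Berlinet, Györfi and van der Meulen.

For a smooth estimate, let $g$ be a product of positive univariate densities. Their distribution functions map $\mathbb R^d$ homeomorphically onto $(0,1)^d$. In these coordinates, take the cubes of a uniform grid as cells, and take as $b_j$ the restrictions to the unit cube of the tensor products of cardinal B-splines of a fixed order $r$. Conditions (S1) and (S4) are immediate. Condition (S2) follows by scaling from the local linear independence of B-splines (de Boor, 2001). Condition (S3) holds because $\nu_j=h_n$ except near the boundary.

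Suppose also that $f/g$, in the new coordinates, extends to a positive $C^r$ function on the closed cube. Spline quasi-interpolants then have uniform error $O(h_n^{r/d})$ and eventually positive coefficients, so $D^*=O(h_n^{2r/d})$. With $h_n\asymp n^{-d/(2r+d)}$ the expected error is of order $n^{-2r/(2r+d)}$. The normal fluctuations are of order $n^{-(4r+d)/(4r+2d)}$.

**Remark 3: The condition in Theorem 2 cannot be omitted.** Let $n$ be even and $m=n/2+1$. Take $p_1=2\cdot1_{[0,1/2]}$ and $p_2=\dots=p_m=1_{[0,1]}$. Let $f$ equal $3/2$ on $[0,1/2]$ and $1/2$ on $(1/2,1]$. If $N$ observations fall in $[0,1/2]$, then $w=\hat w_1$ solves
$$(3n/2+1)w^2-(2N-3n/2)w-1=0.$$
Hence $\sqrt n\,w$ converges in distribution to $(Z+\sqrt{Z^2+6})/3$, where $Z$ is $\mathcal N(0,3/4)$. This limit is positive and nondegenerate. Since $D(f,f_n)=D(f,p_2)-w/2+O(w^2)$ as $w\to0$, the fluctuations have order $\sqrt m/n$ and are not asymptotically normal under any centering.

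**Remark 4.** By Theorem 3 the order $m/n^2$ of the variance bound cannot be improved. The constant produced by our proof is very large, and we do not obtain exponential tail bounds.

**Proof of Theorems 1 and 2.** We approximate $nD(f,f_n)$ by a degenerate U-statistic, as Hall (1984) did for the integrated square error of kernel estimates. Its kernel comes from the following deterministic construction.

Let $x_1,\dots,x_N$ be nonzero vectors in $[0,\infty)^m$. Adjoin the $m$ unit vectors, denoted by $x_a$, $a\in\mathcal P$. In this construction $i,j$ range over $1,\dots,N$, and $a,b,c$ range over all $N+m$ indices. Given weights $\omega_i\in[0,1]$, with $\omega_a=1$ on $\mathcal P$, let $\theta\in(0,\infty)^m$ maximize
$$\sum_a\omega_a\ln\langle\theta,x_a\rangle-\langle\theta,\mathbf 1\rangle.\tag{6}$$
For nonzero $x,y\in[0,\infty)^m$ put
$$\ell(x)=\ln\langle\theta,x\rangle,\quad u(x)=\frac x{\langle\theta,x\rangle},\quad M=\sum_a\omega_au_au_a^T,\quad K(x,y)=u(x)^TM^{-1}u(y).$$
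A subscript $a$ stands for the argument $x_a$. The first order condition is $\sum_a\omega_au_a=\mathbf 1$, that is, $M\theta=\mathbf 1$. Therefore
$$\sum_c\omega_cK(x,x_c)=1,\qquad\sum_c\omega_cK(x,x_c)K(x_c,y)=K(x,y),\qquad\sum_c\omega_cK_{cc}=m.\tag{7}$$
The unit vectors give $M\succeq\operatorname{diag}(\theta)^{-2}$, and $\operatorname{diag}(\theta)u(x)$ is a probability vector. Hence
$$K(x,x)\le1,\qquad K(x,y)^2\le K(x,x)K(y,y).$$
By the implicit function theorem $\theta$ is smooth in $\omega$. Writing $\partial_i=\partial/\partial\omega_i$, we have $\partial_i\theta=M^{-1}u_i$, so
$$\partial_i\ell(x)=K(x,x_i).\tag{8}$$

Unless stated otherwise, all weights equal one. In this case $(K_{ab})$ is an orthogonal projection of rank $m$, and we put
$$q_a=K_{aa},\qquad\gamma=\sum_{a\in\mathcal P}K_{aa}+\sum_{a,b\in\mathcal P}K_{ab}.$$
Other weights are indicated by superscripts. We write $K^\omega$ in general, $K^{i,t}$ when $\omega_i$ is lowered to $1-t$, and $K^{-i}$, $K^{-ij}$ when the indicated weights are zero.

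We need four lemmas, which are proved in Section IV.

**Lemma 1** *We have $m^2/(N+m)\le\gamma\le2m$ and $\sum_aq_a^2\le\sum_{a\in\mathcal P}q_a\le\gamma$. Starting from any weights, changing one of them within $[0,1]$ changes $K^\omega(x,x)$ and $\gamma^\omega$ by a factor of at most $e^6$.*

**Lemma 2** *There is a symmetric nonnegative matrix $W$, equivariant under permutations of $x_1,\dots,x_N$, such that*
$$\sum_bW_{ab}\le Cq_a\qquad\text{and}\qquad(K^\omega_{ab})^2\le W_{ab}$$
*for all $a,b$ and all $\omega$ with at most three coordinates different from one.*

**Lemma 3** *Let $t\in[0,1]$ and $T_a^t=\sum_{i\ne a}K^{i,t}_{ai}$.*

*(a) There are coefficients $\rho^t_{ci}$ with $\sum_c|\rho^t_{ci}|\le Cq_i$ and $\sum_i|\rho^t_{ci}|\le Cq_c$ such that, for all $x$,*
$$K^{i,t}(x,x_i)=K(x,x_i)+\sum_cK(x,x_c)\rho^t_{ci}+\epsilon_i^t(x),\qquad|\epsilon_i^t(x)|\le C\sup_{0\le\tau\le1}K^{i,\tau}(x,x_i)^2.$$

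*(b) $\sum_a(T_a^t-1)^2\le C\gamma$.*

*(c) $\big|\sum_iK^{i,t}_{ii}-m\big|\le C\sqrt{m\gamma}$.*

*(d) $\sum_{i\ne j}\big[(K^{-i}_{ij}-K_{ij})^2+(K^{-ij}_{ij}-K_{ij})^2\big]\le C\gamma$.*

*(e) $\sum_{i\ne j}\sum_a(K^{-i}_{ai}-K^{-ij}_{ai})^2\le C\gamma$.*

**Lemma 4** *Let $Z_0,\dots,Z_r$ be i.i.d. with law $\mu$, where $r\ge1$. Let $\psi(x;z_1,\dots,z_r)$ be bounded and symmetric in the $z$'s. Put $\psi_i(x)=\psi(x;(Z_l)_{l\ne i})$ and $\bar\psi(x)=E\psi_0(x)$. If $E(\psi_0(Z_0)-V)^2\le\delta^2$ for some function $V$ of $(Z_l)_{l\ne1}$, then*
$$E\Big(\sum_{i=0}^r\psi_i(Z_i)-(r+1)\int\psi_0\,d\mu-\sum_{i=0}^r\Big[\bar\psi(Z_i)-\int\bar\psi\,d\mu\Big]\Big)^2\le12(r+1)^2\delta^2.$$

We also use the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). For a square integrable function $V$ of independent variables, it states that $\operatorname{Var}V\le\sum_iE(V-V_i)^2$ whenever $V_i$ does not depend on the $i$-th variable.

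Identify a sample point $y$ with the vector $(p_1(y),\dots,p_m(y))/\bar p(y)$, which is defined $\mu$-a.e. For the sample $X_1,\dots,X_k$, the maximizer of (6) is $\theta=(k+m)\hat w$. Denote the corresponding functions by $\ell^{(k)}$ and $K^{(k)}$. Then
$$\ln(f_k/\bar p)=\ell^{(k)}-\ln(k+m).$$
Also $H_k=\operatorname{diag}(\theta)M\operatorname{diag}(\theta)$, so $(K_{ab})_{a,b\in\mathcal P}=H_k^{-1}$ and $\gamma=\gamma_k$.

Write $\Gamma=\Gamma_n$ and $\Lambda=1+\sqrt{m\Gamma}$. By Lemma 1,
$$\Gamma_{n+1}+\Gamma_{n+2}+m/n\le C\Gamma,\qquad\Gamma\le C\Lambda,\qquad \Lambda\le Cm.$$

*Step 1. The averaged kernel.* Put
$$\kappa(x,y)=EK^{(n-1)}(x,y),\qquad\tilde\kappa(x,y)=E\big[K^{(n)}(x,X_n)\mid X_n=y\big].$$
We regard kernels as operators on $L_2(\mu)$, and write $\|\cdot\|$ for the norm of $L_2(\mu\otimes\mu)$.

For $a\in\{1,\dots,n\}\cup\mathcal P$, let $\delta_a^2$ be the mean square change of $K^{(n)}(X_{n+1},x_a)$ when one observation $X_j$, with $j\le n$ and $j\ne a$, is deleted. Lemma 3(e) with $N=n+1$ and exchangeability give
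$$n^2\sum_a\delta_a^2\le C\Gamma.\tag{9}$$
In particular $\delta_n^2\le C\Gamma/n^3$.

Let $V_k=K^{(k)}(X_{n+1},X_n)$ for $k=n-1,n,n+1$. By Lemma 3(d), the mean square differences between these three variables are at most $C\Gamma/n^2$. Jensen's inequality then bounds $\|\tilde\kappa-\kappa\|^2$ by $C\Gamma/n^2$. The Efron–Stein inequality, applied given $X_n$ and $X_{n+1}$, shows that $E(V_n-\tilde\kappa(X_{n+1},X_n))^2\le(n-1)\delta_n^2$. Together these give
$$\|\tilde\kappa-\kappa\|^2+E\|K^{(n-1)}-\kappa\|^2\le C\Gamma/n^2.\tag{10}$$

The operator $nK^{(n-1)}$ is positive semidefinite and has rank at most $m$. Let $\lambda_1,\dots,\lambda_m$ be its nonzero eigenvalues, completed by zeros. Since $\sum_{a,b}K_{ab}^2=m$, we have $n^2EV_{n+1}^2\le m$. Hence
$$E\sum_s\lambda_s^2=n^2EV_{n-1}^2\le m+C\Lambda.$$
By Lemma 3(c),
$$E\sum_s\lambda_s=nEK^{(n-1)}(X_n,X_n)\ge m-C\Lambda.$$
It follows that $E\sum_s(\lambda_s-1)^2\le C\Lambda$ and $E\sum_s\lambda_s^2=m+O(\Lambda)$. By (10) and Jensen's inequality,
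$$\|n\kappa\|^2=m+O(\Lambda),\qquad\|n\kappa\|_{\rm op}^2\le C\Lambda.\tag{11}$$

Finally, fix $y$ and apply Lemmas 2 and 1 to the points $X_1,\dots,X_n,y$, with $y$ given the index $n+1$. By exchangeability,
$$n\int\kappa(x,y)^2\mu(dx)\le nEK^{(n-1)}(X_n,y)^2\le E\sum_{i\le n}W_{i,n+1}\le C\kappa(y,y).\tag{12}$$

*Step 2. The gradient of the error.* For $a\in\{1,\dots,n\}\cup\mathcal P$ and $i\le n$, define
$$\xi_a=1-n\int K^{(n)}(x,x_a)\mu(dx),\qquad\zeta_i=\sum_{j\le n,\ j\ne i}\Big[\kappa(X_j,X_i)-\int\kappa(x,X_i)\mu(dx)\Big].$$
We claim that
$$E\sum_{i\le n}(\xi_i-\zeta_i)^2+E\sum_{a\in\mathcal P}\xi_a^2\le C\Gamma.\tag{13}$$
Apply Lemma 4 with $Z_0=X_{n+1}$ and $\psi_0=K^{(n)}(\cdot,x_a)$. If $a\le n$, condition on $X_a$ and let the $Z$'s be the other $n$ points. If $a\in\mathcal P$, use all $n+1$ points. In both cases $\sum_l\psi_l(Z_l)$ is the quantity $T_a^1$ for the sample of size $n+1$. We obtain
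$$\xi_i=(1-T_i^1)+\zeta_i'+\Delta_i\quad(i\le n),$$
$$\frac{n+1}n\,\xi_a=\frac1n+(1-T_a^1)+\zeta_a'+\Delta_a\quad(a\in\mathcal P).$$
Here $\zeta_a'$ is the centered sum of the $\bar\psi(Z_l)$. By (9), $\sum_aE\Delta_a^2\le C\Gamma$. Lemma 3(b) gives the same bound for the terms $1-T_a^1$, and $m/n^2\le C\Gamma$.

For $i\le n$ we have $\bar\psi=\tilde\kappa(\cdot,X_i)$. The summands of $\zeta_i'-\zeta_i$ are centered and independent given $X_i$. Thus (10) and (11) give
$$E(\zeta_i'-\zeta_i)^2\le(n-1)\|\tilde\kappa-\kappa\|^2+\|\tilde\kappa\|^2\le C\Gamma/n.$$
For $a\in\mathcal P$, Lemma 2 with $N=n+1$ gives
$$E\zeta_a'^2\le(n+1)EK^{(n)}(X_{n+1},x_a)^2\le CEq_a.$$
Summing and using Lemma 1 proves (13).

The conditional independence of the summands of $\zeta_i$, together with (12) and $\kappa(x,y)^2\le\kappa(y,y)$, gives $E[\zeta_i^4\mid X_i]\le C\kappa(X_i,X_i)^2$. By Jensen's inequality and Lemma 1, $\sum_iE\zeta_i^4\le C\Gamma$. Since $q_c\le1$ and $2q_i\zeta_i^2\le q_i^2+\zeta_i^4$, (13) now yields, for the sample of size $n$,
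$$E\sum_cq_c\xi_c^2\le C\Gamma.\tag{14}$$

*Step 3. Deleting one observation.* Let $Y=nD(f,f_n)$. Up to a constant, $Y=-n\int\ell^{(n)}d\mu$. Let $Y_i$ be the same expression, with the same constant, when $\omega_i=0$. By (8) and Lemma 3(a),
$$1+Y-Y_i-\xi_i=-\int_0^1\Big[\sum_c(1-\xi_c)\rho^t_{ci}+n\int\epsilon_i^t\,d\mu\Big]dt.$$
The Cauchy–Schwarz inequality and the bounds on $\rho^t$ give
$$\sum_i\Big(\sum_c(1-\xi_c)\rho^t_{ci}\Big)^2\le C\sum_iq_i^2+C\sum_cq_c\xi_c^2.$$
By (14) this has expectation at most $C\Gamma$.

For the other term, apply Lemma 2 to $X_1,\dots,X_{n+2}$, changing the weights of $i$, $n+1$ and $n+2$. By exchangeability,
$$E\sum_{i\le n}\Big(n\int\epsilon_i^t\,d\mu\Big)^2\le Cn^2E\sum_{i\le n}W_{i,n+1}W_{i,n+2}\le CE\sum_a\Big(\sum_bW_{ab}\Big)^2\le C\Gamma.$$
Combining these bounds with (13), we get
$$E\sum_{i\le n}(1+Y-Y_i-\zeta_i)^2\le C\Gamma.\tag{15}$$

*Step 4. The variance and the limit law.* Let $\Pi$ be the projection of $L_2(\mu)$ onto the functions of mean zero. Put
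$$\kappa^\circ=\Pi\kappa\Pi,\qquad\kappa^\circ_{ij}=\kappa^\circ(X_i,X_j),\qquad U=\sum_{i<j\le n}\kappa^\circ_{ij}.$$
Neither $Y_i$ nor $U-\zeta_i$ depends on $X_i$. The Efron–Stein inequality and (15) therefore give
$$\operatorname{Var}(Y-U)\le C\Gamma.\tag{16}$$
Since $I-\Pi$ has rank one, $0\le\|\kappa\|^2-\|\kappa^\circ\|^2\le2\|\kappa\|_{\rm op}^2$. Hence, by (11),
$$\operatorname{Var}U=\binom n2\|\kappa^\circ\|^2=\frac m2+O(\Lambda).$$
Together with (16), this proves (4).

Proposition 3.2 of de Jong (1987), specialized to a symmetric degenerate kernel depending on $n$, states that $U/\sqrt{\operatorname{Var}U}$ is asymptotically standard normal if each of
$$n^2E(\kappa^\circ_{12})^4,\qquad n^3E(\kappa^\circ_{12}\kappa^\circ_{13})^2,\qquad n^4E\kappa^\circ_{12}\kappa^\circ_{23}\kappa^\circ_{34}\kappa^\circ_{41}$$
is $o((\operatorname{Var}U)^2)$. The first quantity is $O(m)$ because $|\kappa^\circ|\le4$. The second is $O(m)$ because (12) implies $n\int\kappa^\circ(x,y)^2\mu(dx)\le C$ for all $y$. The third is at most $\|n\kappa\|_{\rm op}^2\|n\kappa\|^2=O(m\Lambda)$.

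Under the conditions of Theorem 2 we have $\Lambda=o(m)$, so all three are $o(m^2)$. Theorem 2 follows from (16).

*Step 5. The mean.* Put $\Lambda^*=1+\sqrt{m\Gamma_n^*}$ and let $k>n$. For the sample of size $k$ define
$$\alpha_k=E\ln\frac{f_k(X_1)}{\bar p(X_1)},\qquad e_k=E\int\ln\frac{f_k}{\bar p}\,d\mu,\qquad\phi_k=E\ell_1,\qquad P_k=E\sum_{a\in\mathcal P}\ell_a.$$
Thus $\phi_k=\alpha_k+\ln(k+m)$. By (8) and Lemma 3(c),
$$E\ell_k^{k,t}=\phi_k-tm/k+O(\Lambda^*/k).\tag{17}$$
Taking $t=1$ gives
$$e_{k-1}=\alpha_k-m/k+O(\Lambda^*/k).\tag{18}$$
By (8) and Lemma 3(b),
$$k(P_k-P_{k-1})=E\int_0^1\sum_{a\in\mathcal P}T_a^t\,dt=m+O(\Lambda^*).$$

The expected maximum of (6) is $k\phi_k+P_k-(k+m)$. The derivative of the maximum with respect to $\omega_k$ is $\ell_k$. So the increment of the expected maximum from $k-1$ to $k$ is the integral of (17) over $t\in[0,1]$. Comparing the two expressions gives
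$$(k-1)(\phi_k-\phi_{k-1})=1-\frac{3m}{2k}+O(\Lambda^*/k).$$
Since $m^2/(k+m)\le\Gamma_k$, we also have
$$\frac1{k-1}-\ln\frac{k+m}{k+m-1}=\frac{m+O(\Lambda^*)}{k(k-1)}.$$
Therefore
$$\alpha_k-\alpha_{k-1}=\frac{-m/2+O(\Lambda^*)}{k(k-1)}.$$
Hence $\alpha_k$ has a limit $\alpha_\infty$. Summing over $k>n+1$ and using (18), we get
$$e_n=\alpha_\infty-\frac m{2n}+O(\Lambda^*/n).$$

It remains to identify $\alpha_\infty$ with $e^*=D(f,\bar p)-D^*$. Clearly $e_k\le e^*$, so $\alpha_\infty\le e^*$ by (18). Conversely, (2) implies $\sum_{i\le k}p_w(X_i)/f_k(X_i)\le k+m$ for every $w$. Jensen's inequality then gives $\alpha_k\ge e^*-\ln(1+m/k)$. Thus $\alpha_\infty=e^*$. As $ED(f,f_n)-D^*=e^*-e_n$, (5) follows. ∎

**Proof of Theorem 3.** Write $h=h_n$. The density $g=\sum_j\nu_jp_j$ is a mixture, so $D^*<\infty$. Call $j$ *active* if $\int b_j\,d\mu>0$, and let $m'$ be the number of active indices.

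The sum of the active $b_j$ equals one $\nu$-a.e. on $S$. By (S4), it is eventually zero at every point outside $\bar S$. Its integral therefore tends to $\nu(S)$. With (S3) this gives
$$mh\to1,\qquad m'h\to\sigma^2>0.$$

Let $f_k'$ and $\Gamma_k'$ be defined from the active components alone and a sample of size $k$. Removing the inactive components does not change $D^*$. Almost surely they vanish at all observations, so their coordinates separate in (6). Consequently
$$D(f,f_n)=D(f,f_n')+\ln\frac{n+m}{n+m'}.$$
The last term is deterministic and equals $(1-\sigma^2+o(1))/(nh)$. All assertions now follow by applying Theorems 1 and 2 to $f_n'$, in view of the next lemma. ∎

**Lemma 5** *Under the conditions of Theorem 3, $D^*\to0$ and $h_n\sup_{k\ge n}\Gamma_k'\to0$.*

## IV Proofs of the lemmas

From (8) we get $\partial_iu(x)=-K(x,x_i)u(x)$ and $\partial_iM=u_iu_i^T-2\sum_c\omega_cK_{ci}u_cu_c^T$. Thus, at any weights,
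$$\partial_iK_{ab}=2\sum_c\omega_cK_{ac}K_{bc}K_{ic}-K_{ab}K_{ai}-K_{ab}K_{bi}-K_{ai}K_{bi}.\tag{19}$$
This also holds for arbitrary nonzero nonnegative vectors in place of $x_a,x_b$. Derivatives of this kind, and the matrix of squared entries used below, are familiar from the analysis of the volumetric barrier in optimization (Vaidya, 1996).

**Proof of Lemma 1.** The vectors $\pi_a=\operatorname{diag}(\theta)u_a$ have Euclidean norm at most one. The matrix $H=\sum_a\pi_a\pi_a^T$ satisfies $H\succeq I$ and $\operatorname{tr}H\le N+m$. Since $\operatorname{tr}H^{-1}\ge m^2/\operatorname{tr}H$, the bounds on $\gamma$ follow. Further,
$$\sum_aq_a^2=\sum_a(\pi_a^TH^{-1}\pi_a)^2\le\sum_a\pi_a^TH^{-2}\pi_a=\operatorname{tr}H^{-1}=\sum_{a\in\mathcal P}q_a.$$

Now take arbitrary weights. By (19), (7) and $|K|\le1$, we have $|\partial_iK(x,x)|\le5K(x,x)$. Put $r_c=\sum_{a\in\mathcal P}K_{ac}$ and $\beta=\sum_{a\in\mathcal P}r_a$. Then $\sum_c\omega_cr_c^2=\beta$ and $r_i^2\le\beta K_{ii}\le\beta$. Using $K_{ai}^2\le K_{aa}$, we obtain
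$$|\partial_i\beta|=\Big|2\sum_c\omega_cr_c^2K_{ic}-2\sum_{a\in\mathcal P}r_aK_{ai}-r_i^2\Big|\le3\beta+\gamma.$$
Thus $|\partial_i\gamma|\le6\gamma$, and integration completes the proof. ∎

**Proof of Lemma 2.** In this proof, $\le$ between vectors or matrices is entrywise. Since $K_{aa}\le1$, we have $u_au_a^T\preceq M$. If at most three weights differ from one, it follows that $\sum_au_au_a^T\preceq4M$. Hence
$$\|K^\omega\|_{\rm op}\le4,\qquad\sum_b(K^\omega_{ab})^2\le4K^\omega_{aa}.\tag{20}$$

We first change a single weight. Start from weights $\omega$ with $\omega_i=1$ and at most two other coordinates different from one. Let $K$ refer to these weights, and put $Q_{ab}=K_{ab}^2$. A superscript $t$ will indicate that $\omega_i$ has been lowered to $1-t$. Define
$$s(x)=\ell(x)-\ell^t(x)=\int_0^tK^\tau(x,x_i)\,d\tau,\qquad v_c=\omega_c-\omega_c^te^{2s_c},$$
$$\tilde K(x,y)=u(x)^T(M^t)^{-1}u(y)=e^{-s(x)-s(y)}K^t(x,y).$$
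Then $M-M^t=\sum_cv_cu_cu_c^T$, and the resolvent identity gives
$$\tilde K(x,y)=K(x,y)+\sum_cK(x,x_c)\,v_c\,\tilde K(x_c,y).\tag{21}$$

Let $\varphi(t)$ be the vector with entries $(K^t_{ai})^2$, let $v^2$ have entries $v_c^2$, and let $\mathbf e$ be the indicator vector of the index $i$. Since $|s|\le1$,
$$v^2\le C\Big(\mathbf e+\int_0^t\varphi(\tau)\,d\tau\Big).$$
By (20), $\sum_cv_c^2\le C$ and $\|\tilde K\|_{\rm op}\le C$. Apply the Cauchy–Schwarz inequality to (21) with $y=x_i$, using $\sum_c\tilde K_{ci}^2\le C$. For an absolute constant $C_0$, this gives
$$\varphi(t)\le C(Q\mathbf e+Qv^2)\le C_0Q\Big(\mathbf e+\int_0^t\varphi(\tau)\,d\tau\Big).$$
The entries of $Q$ are nonnegative, so this inequality can be iterated. It yields $\mathbf e+\int_0^t\varphi\le e^{C_0tQ}\mathbf e$. With $B=Qe^{C_0Q}$ we conclude that $(Qv^2)_a\le CB_{ai}$.

Put $V=\operatorname{diag}(v)$. Using (21) twice gives
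$$\tilde K=K+KVK+KV\tilde KVK.$$
The last two terms satisfy
$$(KVK)_{ab}^2\le\Big(\sum_cv_c^2\Big)(Q^2)_{ab},$$
$$(KV\tilde KVK)_{ab}^2\le C(Qv^2)_a(Qv^2)_b\le CB_{ai}B_{ib}\le C(B^2)_{ab}.$$
Comparing coefficients of power series, we find an absolute $C_1\ge1$ such that
$$(K^t_{ab})^2\le F(Q)_{ab},\qquad F(z)=C_1ze^{C_1z}.$$
This bound depends on neither $i$ nor $t$.

The map $F$ preserves the entrywise order of nonnegative matrices, and $F(Q)\ge Q$. Now let $Q$ correspond to unit weights. Changing up to three weights one after another shows that $W=F(F(F(Q)))$ dominates all the required squares.

Finally, $W=QG(Q)$ for a fixed entire function $G$ with nonnegative coefficients. By (7), the rows of $Q$ have sums $q_a\le1$. Hence $\sum_bW_{ab}\le G(1)q_a$. ∎

**Proof of Lemma 3.** (a) Use the notation of the preceding proof, starting from unit weights. By (21), the expansion holds with
$$\rho^t_{ci}=(e^{s_i}-1)1_{\{c=i\}}+e^{s_i}v_c\tilde K_{ci},\qquad\epsilon_i^t(x)=(1-e^{-s(x)})K^{i,t}(x,x_i).$$
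The bound on $\epsilon_i^t$ follows from the definition of $s$. For $c\ne i$, both $|v_c|$ and $|\tilde K_{ci}|$ are at most $CW_{ci}^{1/2}$, so $|\rho^t_{ci}|\le CW_{ci}$. Lemma 1 gives $|\rho^t_{ii}|\le Cq_i$. The bounds on the row and column sums follow from Lemma 2.

(b) Take $x=x_a$ in (a) and sum over $i$. By (7), $\sum_iK_{ai}=1-r_a$, where $\sum_ar_a^2=\beta\le\gamma$. The second term is the projection $K$ applied to a vector with entries $O(q_c)$. Its squared norm is therefore at most $C\gamma$. The third term is $O(\sum_iW_{ai})=O(q_a)$. The term $i=a$, if present, is also $O(q_a)$. Lemma 1 completes the proof.

(c) By (19), $|\partial_iK_{ii}|\le5K_{ii}^{3/2}$ at any weights. Thus
$$\sum_i|K^{i,t}_{ii}-q_i|\le C\sum_iq_i^{3/2}\le C\sqrt{m\gamma}.$$
Also $m-\sum_iq_i=\sum_{a\in\mathcal P}q_a\le\min(m,\gamma)$.

(d) Suppose that only $\omega_i$ and $\omega_j$ may differ from one. At such weights,
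$$\partial_iK_{ij}=2\sum_c\omega_cK_{jc}K_{ic}^2-2K_{ij}K_{ii}-K_{ij}^2.$$
By the Cauchy–Schwarz inequality and Lemmas 1 and 2,
$$(\partial_iK_{ij})^2\le Cq_i(W+W^2)_{ij}.$$
The same holds with $i$ and $j$ exchanged. After integration in the weights, the summand in (d) is at most $C(q_i+q_j)(W+W^2)_{ij}$. The rows of $W+W^2$ have sums $O(q_i)$, so the total is at most $C\sum_iq_i^2\le C\gamma$.

(e) At the same weights,
$$\partial_jK_{ai}=2\sum_cK_{ac}\,\omega_cK_{ic}K_{jc}-K_{ai}K_{aj}-(K_{ai}+K_{aj})K_{ij}.$$
By (20) and Lemmas 1 and 2,
$$\sum_a(\partial_jK_{ai})^2\le C(W^2)_{ij}+C(q_i+q_j)W_{ij}.$$
Integrate in $\omega_j$ with $\omega_i=0$, and sum over $i\ne j$. The result is at most $C\sum_cq_c^2\le C\gamma$. ∎

**Proof of Lemma 4.** The argument is of the kind used for the variance of cross-validation; compare Bayle, Bayle, Janson and Mackey (2020). Let $E_j$ denote integration over $Z_j$. These operators are commuting orthogonal projections in $L_2$. By the hypothesis and symmetry, $\|(1-E_j)\psi_i(Z_i)\|_2\le\delta$ for $j\ne i$.

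Put $\chi_i=(1-E_i)[\psi_i(Z_i)-\bar\psi(Z_i)]$. The variable to be bounded is
$$\sum_i\chi_i+\sum_i\int(\psi_i-\psi_0)\,d\mu.$$
The Efron–Stein inequality, applied given $Z_i$, shows that $E\chi_i^2\le r\delta^2$. For $i\ne j$,
$$E\chi_i\chi_j=E\big[(1-E_j)\chi_i\cdot(1-E_i)\chi_j\big]\le\delta^2.$$
So the first sum has norm at most $\sqrt2(r+1)\delta$.

For $i\ne0$, symmetry gives $E_0\int\psi_i\,d\mu=E_i\int\psi_0\,d\mu$. Both $\int\psi_i\,d\mu$ and $\int\psi_0\,d\mu$ are within $\delta$ of this variable in $L_2$. The second sum thus has norm at most $2(r+1)\delta$. As $(2+\sqrt2)^2<12$, the lemma follows. ∎

**Proof of Lemma 5.** Write $h=h_n$, $z=f/g$ and $z_j=\mu(B_j)/\nu(B_j)$. It suffices to consider an arbitrary sequence of sample sizes $k=k_n\ge n$.

*Approximation.* We have
$$\sum_j\int_{B_j}|z-z_j|\,d\nu\to0.\tag{22}$$
Indeed, by (S1) the left side is a seminorm of $z$ bounded by $2R\|z\|_{L_1(\nu)}$. By (S4) it tends to zero for continuous functions of compact support, and these are dense.

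Hence $\tilde z=\sum_jz_jb_j$ tends to $z$ in $L_1(\nu)$. For $0<\delta<1$, the density $g\,[(1-\delta)\tilde z/\int\tilde z\,d\nu+\delta]$ is a mixture. Fatou's lemma gives
$$\limsup D^*\le\int z\ln\frac z{(1-\delta)z+\delta}\,d\nu\le-\ln(1-\delta).$$
Thus $D^*\to0$. Since $m/k\to0$, Theorem 1 and Pinsker's inequality show that $E\int|f_k-f|\to0$.

*Convergence of the coefficients.* Write $f_k=g\sum_jc_jb_j$. On $A_l$ we have $|\sum_jv_jb_j|\le\max_{j\in J_l}|v_j|$. With (S1) and (S2) this gives
$$\int_{A_l}\Big|\sum_jv_jb_j\Big|\,d\nu\ge\frac h{R^2}\sum_{j\in J_l}|v_j|.$$
Taking $v_j=c_j-z_j$ and summing over $l$, we find $hE\sum_j|c_j-z_j|\to0$. By (22),
$$E\sum_j\int_{B_j}|c_j-z|\,d\nu\to0.\tag{23}$$

*Good cells.* Fix $0<\eta<1/2$ and put $\varepsilon(\eta)=\nu\{z>0,\ z\notin[2\eta,1/(2\eta)]\}$. Then $\varepsilon(\eta)\to0$ as $\eta\to0$. Call a cell *typical* if $2\eta\le z\le1/(2\eta)$ on it, except on a subset of $\nu$-measure at most $h/(2R)$.

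Let $\Omega_n$ be the union of the cells of positive $\mu$-measure. By (S4) and $\nu(\bar S\setminus S)=0$, we have $\nu(\Omega_n\setminus S)\to0$. Hence at most $2R(\varepsilon(\eta)+o(1))/h$ of these cells are not typical.

Call a typical cell $A_l$ *good* if both of the following hold:

(i) $\eta\le c_j\le1/\eta$ for all $j\in J_l$;

(ii) $\displaystyle\sum_{i\le k:\,X_i\in A_l}\Big(\sum_jv_jb_j(X_i)\Big)^2\ge\frac{\eta kh}{2R}\sum_{j\in J_l}v_j^2$ for all $v$.

If a typical cell violates (i), then for some $j\in J_l$ we have $|c_j-z|\ge\eta$ on at least half of the cell. By (23), the expected number of such cells is $o(1/h)$.

On a typical cell, (S2) and $(\sum_jv_jb_j)^2\le\sum_{j\in J_l}v_j^2$ show that the expectation of the left side of (ii) is at least twice the right side. The matrix of this quadratic form differs from its mean by at most $k\mu(A_l)$ in expected squared Frobenius norm. By Markov's inequality, the expected number of typical cells violating (ii) is at most
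$$\sum_lk\mu(A_l)\Big(\frac{2R}{\eta kh}\Big)^2=\frac{4R^2}{\eta^2kh^2}=o(1/h).$$

*Conclusion.* Let $J$ be the union of the sets $J_l$ over the good cells. By (ii), its elements are almost surely active. We have $\pi_j=c_jb_j/\sum_sc_sb_s$, and on a good cell the denominator is at most $1/\eta$. Thus (i) and (ii) give
$$v^TH_kv\ge|v|^2+\frac{\eta^5kh}{2R}\sum_{j\in J}v_j^2.$$
The corresponding matrix for $f_k'$ is the principal submatrix of $H_k$ on the active indices.

Every active index outside $J$ belongs to $J_l$ for some cell that has positive $\mu$-measure and is not good. Applying (3) and (S1), and recalling that $kh\to\infty$, we obtain
$$\limsup_{n\to\infty}h\,\Gamma_k'\le4R^2\varepsilon(\eta).$$
Letting $\eta\to0$ completes the proof. ∎
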